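\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lag}{Lag}

\title{Learning a Single Convex Potential:\\ Conjugate Moment Factorization is PPAD-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conjugate moment factorization writes a measure as $\rho=\nabla w^*\,\sharp\,e^{-w}$, so that one convex function $w$ provides both the noise of a generative model and the map applied to it. \citet{vbc} obtained such factorizations from Schauder's theorem and proposed to learn them by a fixed-point iteration, without a convergence guarantee. We determine the complexity of this task. Already for point clouds in $\R^6$, finding \emph{any} convex $w$ that reproduces $\rho$ to inverse-polynomial accuracy in Wasserstein distance is PPAD-complete, that is, as hard as finding a Nash equilibrium. This holds whatever the architecture or training loss. The same task with $\nabla w$ in place of $\nabla w^*$ takes polynomial time. The obstruction depends on the scale of the data: on a convex domain of diameter below $\sqrt{\ln 2}$, the iteration converges geometrically for every $\rho$ and in every dimension. This threshold is optimal up to a universal factor.
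\end{abstract}

\section{Introduction}
In a fixed dimension, fitting a generative model is a tractable problem. One picks a noise distribution, and the optimal transport (OT) map from that noise to the data solves a convex program \citep{brenier}. This argument requires the noise to be chosen before the map.

\textbf{One potential, two roles.} Moment measures remove this order by asking that $\rho=\nabla u\,\sharp\,e^{-u}$ for a convex $u$ \citep{cek,santambrogio}. The problem remains variational, and stability estimates and a Newton method are now available \citep{bonnet}. \citet{vbc} noticed that the noise $e^{-u}$ spreads out when the data concentrate, and introduced the \emph{conjugate} factorization $\rho=\nabla w^*\,\sharp\,e^{-w}$ to correct this. They proved that $w$ exists when $\rho$ has a density and a compact convex support. They also gave two training procedures for input-convex networks \citep{amos}: CMFGen, which uses samples, and CMFMA, which uses an energy.

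\textbf{Can the conjugate potential be learned?} Their existence proof is a fixed-point argument, and neither procedure comes with a guarantee. One could hope that a better loss, or a variational principle still to be found, would make the problem as easy as its classical counterpart. We show that this would put all of PPAD in polynomial time.

\textbf{Our Contributions.}
\begin{itemize}
\item We prove in \S\ref{sec:hard} that approximate conjugate moment factorization is PPAD-complete in dimension six (Theorem~\ref{thm:main}). The number of points, their coordinates and the inverse accuracy are all polynomially bounded. The output may be any convex function, with any domain, and is judged only by the distribution it generates. The proof builds a point cloud for which every approximate solution encodes an equilibrium of a given game.
\item We prove in \S\ref{sec:small} that the exact iteration behind CMFGen is a contraction on domains of diameter below $\sqrt{\ln2}$, for all targets and all dimensions, and that it can cycle at any diameter above $\sqrt8$. The contraction comes from a dimension-free Lipschitz estimate for Brenier potentials in the uniform norm.
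\end{itemize}
Semi-discrete OT is known to be \#P-hard when the dimension grows and the accuracy is exponentially fine \citep{taskesen}; we use neither resource. A contrast between contraction and PPAD-hardness also occurs in performative prediction \citep{anagnostides}. There, the way the distribution reacts to the model is part of the input. Here it is the fixed rule $w\mapsto e^{-w}$, and only the data can be chosen.

\section{Background}
We write $B(t)$ for the centered Euclidean ball of radius $t$, $\|\cdot\|_L$ for the gauge of a convex body $L$, and $\osc f=\sup f-\inf f$.

\paragraph{Optimal Transport.} Let $\mu$ have a positive density on a convex body $\Omega$, and let $\rho$ have compact support. There is a Lipschitz convex function $\phi$ on $\Omega$, unique up to a constant, with $\nabla\phi\,\sharp\,\mu=\rho$ \citep{brenier}. When $\rho=\sum_i p_i\delta_{x_i}$, this Brenier potential has the form
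\[
\phi_\psi(y)=\max_i\ \ip{x_i}{y}-\psi_i .
\]
We call $\psi_i$ the \emph{price} of $x_i$. The set $\Lag_i(\psi)$ on which $i$ attains the maximum is its Laguerre \emph{cell}. If the density of $\mu$ is log-concave, then $\mu((1-t)K+tK')\ge\mu(K)^{1-t}\mu(K')^t$ for nonempty convex sets $K,K'$ \citep{prekopa}.

\paragraph{Conjugate Moment Measures.} For a lower semicontinuous convex $w:\R^d\to\R\cup\{+\infty\}$ with $0<\int e^{-w}<\infty$, let $\mu_w$ be the probability measure proportional to $e^{-w}$. We call $w$ a \emph{potential} if its conjugate $w^*$ is differentiable $\mu_w$-almost everywhere, and set
\[
\rho_w=\nabla w^*\,\sharp\,\mu_w .
\]
Suppose that a convex function $\phi$ on $\Omega$ has, at every point, a subgradient that lies in $\Omega$. Then
\begin{equation}\label{eq:restrict}
\phi^\Omega(x)=\max_{y\in\Omega}\ \ip xy-\phi(y)\quad(x\in\Omega),\qquad \phi^\Omega(x)=+\infty\quad(x\notin\Omega)
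\end{equation}
is a potential. Its conjugate equals $\phi$ on $\Omega$, by the equality case of Fenchel's inequality.

\paragraph{The Class PPAD.} This class of search problems \citep{papadimitriou} has Nash equilibrium as a complete problem \citep{dgp,cdt}. We use two facts about it. First, finding $x$ with $|F(x)-x|_\infty\le\eta$ is in PPAD when $F$ is a self-map of a cube that is computable in polynomial time and has a polynomial Lipschitz constant \citep{ey}.

Second, \textsc{Pure-Circuit} is PPAD-complete \citep[Theorem 2.1]{pure}. An instance is a set of nodes, each the output of exactly one gate, with cycles allowed. One must assign values in $\{0,1,\bot\}$ under two rules. A \textsf{NOR} gate outputs $1$ if both its inputs are $0$, and $0$ if either is $1$. A \textsf{PURIFY} gate has one input and two outputs; at least one output is in $\{0,1\}$, and both equal the input whenever the input is in $\{0,1\}$.

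\section{From a Convex Program to an Equilibrium Problem}\label{sec:hard}
\subsection{The Cost of Conjugation}
Fix $d$. The problem $\mathrm{CMF}_d$ is the following.
\begin{quote}
\emph{Input:} integers $R$ and $1/\eps$ in unary, and a list of rational points in $[-R,R]^d$ with empirical measure $\rho$.\\
\emph{Output:} a potential $w$ with $W_1(\rho_w,\rho)\le\eps$.
\end{quote}
The output may use any format from which values of $w$ can be computed within $\eta$ in time polynomial in $1/\eta$ and the description length. Neural networks and linear programs both qualify. As a point of comparison, the variational principle for classical moment measures gives the following.

\begin{proposition}\label{prop:classical}
For every fixed $d$ and the same input, a convex $u$ with $W_1(\nabla u\,\sharp\,\mu_u,\rho)\le\eps$ can be found in polynomial time.
\end{proposition}

Conjugation changes the complexity class.

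\begin{theorem}\label{thm:main}
$\mathrm{CMF}_6$ is PPAD-complete. More precisely, $\mathrm{CMF}_d$ reduces in polynomial time to a problem in PPAD for every fixed $d$, with outputs of the form \eqref{eq:restrict}, and $\mathrm{CMF}_6$ is PPAD-hard for every output format.
\end{theorem}

The lower bound also covers the smooth targets for which CMFGen and CMFMA were designed.

\begin{corollary}\label{cor:learn}
Suppose that a randomized algorithm is given a mixture of at most $R$ Gaussians of covariance $R^{-2}I$, restricted to $[-R,R]^6$, and returns with probability $2/3$ a potential $w$ with $\rho_w$ within $\eps$ of this mixture, in $W_1$ or in total variation. If its running time is polynomial in $R$, $1/\eps$ and the input length, then every problem in PPAD can be solved in randomized polynomial time.
\end{corollary}

Such an algorithm has access to both samples and the energy. Proposition~\ref{prop:classical} and membership in PPAD are proved in Appendix~\ref{app:upper}. We now describe the hard instances.

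\subsection{Encoding a Circuit in a Point Cloud}\label{sec:construction}
A \emph{colored circuit} has $3n$ variables $v=(r,j)$, with color $r\in\{1,2,3\}$ and $j\in\mathbb Z/n\mathbb Z$. Some variables are \emph{gates}. A gate $v$ has two inputs $v',v''$, one of each other color, and distinct gates have distinct sets $\{v,v',v''\}$. An \emph{$\eta$-solution} is a vector $z\in[0,1]^{3n}$ with
\begin{equation}\label{eq:circuit}
\big|z_v-(1-z_{v'}-z_{v''})_+\big|\le\eta\ \text{ for gates},\qquad z_v\le\eta\ \text{ for the other variables}.
\end{equation}
The gate rule is the best response in the directed public goods games of \citet{pp}, who proved these games PPAD-hard. We need the following restricted version, derived in Appendix~\ref{app:circuit}.

\begin{lemma}\label{lem:circuit}
For some constant $\eta_0>0$, finding an $\eta_0$-solution of a colored circuit is PPAD-hard.
\end{lemma}

\paragraph{Scales.} Let $A$ be a large absolute constant. By adding unused variables, we take $n$ larger than a constant depending on $A$. Set
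\begin{gather*}
\theta=2\pi/n,\qquad \ell=n^{-A},\qquad \zeta=\ell\tan(\theta/2),\qquad \kappa=\ell^{10},\qquad \omega=\ell^{15},\\
s=\ell^{-10},\qquad M=s^4,\qquad \eps_0=M^{-A}.
\end{gather*}
The letters $c,C$ denote positive absolute constants, independent of $A$, whose values may change. We write $O_n(t)$ for a quantity bounded by $Cn^Ct$. Thus $O_n(\ell)$ is smaller than any prescribed power of $1/n$ once $A$ is large.

\paragraph{Sites.} Split $\R^6=E_1\oplus E_2\oplus E_3$ into coordinate planes, and let $e_r(t)=(\cos t,\sin t)\in E_r$. A variable $v=(r,j)$ receives a direction and two \emph{anchors},
\[
e_v=e_r(j\theta),\qquad a_v^\pm=e_r(j\theta\pm\ell).
\]
Let $P$ be the convex hull of the $6n$ anchors. For a gate $v$, let $F_v$ be the set of the six anchors of $v,v',v''$. Put $\lambda_a=\frac12-2\kappa$ for $a=a_v^\pm$ and $\lambda_a=\kappa$ for the other four, and define
\[
x_v=(1+\omega)\sum_{a\in F_v}\lambda_a\,a,\qquad
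N_v=\{y:\ip{x_v-a}{y}\ge0\ \ \forall a\in F_v\},\qquad
q_v=\frac{\vol(P\cap N_v)}{\vol P}.
\]
The \emph{sites} $x_i$ are the anchors and the points $x_v$. Each has the color of its variable and a norm in $[\frac34,1]$. The target is
\begin{equation}\label{eq:target}
\rho=p_0\,\delta_0+\sum_{\text{sites }i}p_i\,\delta_{Mx_i},\qquad p_0=s^{-12},\qquad p_v=(1+2\zeta)\,q_v\ \text{ for gates},
\end{equation}
where the anchors share the remaining mass equally.

\begin{theorem}\label{thm:decode}
Let $w$ be any potential such that $\rho_w$ and $\rho$ can be coupled to lie within distance $\eps_0$ with probability at least $1-\eps_0$. Then the numbers
\begin{equation}\label{eq:decode}
\frac1\zeta\Big(1-\frac{w(e_v)-w(0)}{w(a_v^+)-w(0)}\Big),
\end{equation}
clipped to $[0,1]$, form an $O_n(\ell)$-solution of the circuit.
\end{theorem}

Appendix~\ref{app:sketch} outlines the proof, and Appendices~\ref{app:cone}--\ref{app:gates} carry it out.

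\begin{proof}[Proof of the hardness in Theorem~\ref{thm:main}, and of Corollary~\ref{cor:learn}]
All scales are fixed powers of $n$, and each $q_v$ is a ratio of volumes of explicit polytopes in $\R^6$. Put $\eps=\eps_0^2/2$. In polynomial time we can list rational points, with repetitions, whose empirical measure is within $\eps$ of \eqref{eq:target} in $W_1$. By Markov's inequality, any solution of this instance satisfies the hypothesis of Theorem~\ref{thm:decode}. Evaluating it at $O(n)$ points to inverse-polynomial accuracy gives an $\eta_0$-solution, and Lemma~\ref{lem:circuit} applies.

For the corollary, replace each atom of \eqref{eq:target} by a Gaussian of covariance $R^{-2}I$ and restrict to the cube. If $R$ is a large power of $n$, this moves $\rho$ by at most $\eps$ in $W_1$. A further error $\eps$ in either distance still allows the required coupling.
\end{proof}

\section{Estimating Conjugate Moment Potentials on Small Domains}\label{sec:small}
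The instances above have a large diameter. We now show that this is needed to defeat the iteration of \citet{vbc}.

\subsection{A Uniform Stability Estimate}
Stability estimates for Brenier potentials usually vary the target and control an integral norm; see \citet{dm} and, for log-concave sources, \citet{ruan}. Here the source varies, and we need a norm that is preserved by conjugation.

\begin{theorem}\label{thm:stability}
Let $\Omega\subset\R^d$ be a convex body of diameter $D$, and let the support of $\rho$ have diameter $D'$. Let $V_0,V_1$ be continuous convex functions on $\Omega$, and let $\phi_k$ be the Brenier potential from $\mu_k\propto e^{-V_k}1_\Omega$ to $\rho$. Then
\[
\osc_\Omega(\phi_0-\phi_1)\le\frac{DD'}{\ln2}\,\osc_\Omega(V_0-V_1).
\]
\end{theorem}

The proof combines the classical comparison of Laguerre cells \citep{op} with a barrier built from Pr\'ekopa's inequality. The barrier was suggested by the analysis of mirror-Langevin sampling in \citet{ahn}.

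\begin{proof}
By Arzel\`a--Ascoli and the uniqueness of Brenier potentials, it suffices to treat $\rho=\sum p_i\delta_{x_i}$ with finitely many $p_i>0$. Cells are taken inside $\Omega$. If all cells of $\psi$ and of $\psi'$ are nonempty, then
\begin{equation}\label{eq:osc}
\osc(\psi-\psi')\le DD'.
\end{equation}
Indeed, $y\in\Lag_i(\psi)$ and $y'\in\Lag_j(\psi')$ give $(\psi-\psi')_i-(\psi-\psi')_j\le\ip{x_i-x_j}{y-y'}$.

Write $\phi_k=\phi_{\psi^k}$ and $g=\psi^0-\psi^1$, and let $m$ be a median of $g$ under $p$. Choose $a,b\ge0$ with $e^{-a}\mu_0\le\mu_1\le e^b\mu_0$ and $a+b=\osc(V_0-V_1)$. We claim that $\max g\le m+aDD'/\ln2$. We may assume that $S=\{i:g_i>m\}$ is nonempty and, by \eqref{eq:osc}, that $a<\ln2$.

Let $\bar\phi$ be the Brenier potential from $\mu_0$ to $\rho$ conditioned on $S$, and put $\bar\psi_i=\max_{y\in\Omega}\ip{x_i}y-\bar\phi(y)$ for every $i$. All cells of $\bar\psi$ are nonempty, and $\mu_0(\Lag_i(\bar\psi))\ge2p_i$ for $i\in S$. For $a/\ln2<t<1$, let $\psi=(1-t)\psi^0+t\bar\psi$. Since $\Lag_i(\psi)\supset(1-t)\Lag_i(\psi^0)+t\Lag_i(\bar\psi)$, log-concavity gives
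\[
\mu_1(\Lag_i(\psi))\ge e^{-a}2^tp_i>p_i\qquad(i\in S).
\]
If $i$ maximizes $\psi-\psi^1=g+t(\bar\psi-\psi^0)$, then $\Lag_i(\psi)\subset\Lag_i(\psi^1)$, and the latter has $\mu_1$-mass $p_i$. Hence $i\notin S$, and \eqref{eq:osc} gives $\max g\le m+tDD'$. Letting $t$ decrease proves the claim.

Exchanging the two measures gives $\min g\ge m-bDD'/\ln2$. Finally, $\osc(\phi_0-\phi_1)\le\osc g$.
\end{proof}

\subsection{Convergence of the Fixed-Point Iteration}
Let $\rho$ be any probability measure on $\Omega$. For $w$ continuous and convex on $\Omega$, and infinite outside, set $G(w)=\phi^\Omega$, where $\phi$ is the Brenier potential from $\mu_w$ to $\rho$. When $\rho$ has a density and support $\Omega$, this is the map $G^\Omega_\rho$ of \citet{vbc}. The sequence $w_{t+1}=G(w_t)$ is the exact iteration on which CMFGen is modeled.

\begin{theorem}\label{thm:contraction}
Suppose $q=D^2/\ln2<1$. Then $G$ has a unique fixed point $w$ up to constants, and $\rho_w=\rho$. From any $w_0$ and for all $t\ge1$,
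\[
\osc_\Omega(w_t-w)\le q^t\osc_\Omega(w_0-w),\qquad
\Big|\ln\frac{d\rho_{w_t}}{d\rho}\Big|\le q^{t-1}\osc_\Omega(w_1-w_0).
\]
For every $d$ and every $D>\sqrt8$, there are $\Omega\subset\R^d$ of diameter $D$ and $\rho$ for which $G$ has an orbit of period two.
\end{theorem}

\begin{proof}
The transform \eqref{eq:restrict} does not increase the oscillation of differences. By Theorem~\ref{thm:stability}, $G$ is therefore a $q$-contraction on the complete space of continuous convex functions on $\Omega$ modulo constants. By construction, $\nabla w_t^*\,\sharp\,\mu_{w_{t-1}}=\rho$. This gives $\rho_w=\rho$ at the fixed point. It also gives the second bound, because $|\ln(d\mu_{w_t}/d\mu_{w_{t-1}})|\le\osc(w_t-w_{t-1})$.

For the last claim, let $\Omega=[-R,R]$ and $\rho=\frac12(\delta_{-R}+\delta_R)$. If $w(x)=ax$, the median of $\mu_w$ is $m=-a^{-1}\ln\cosh(aR)$. Then $\phi(y)=R|y-m|$ and $G(w)(x)=mx$. When $R^2>2$, some $a>0$ solves $\ln\cosh(aR)=a^2$, and $G$ exchanges $ax$ and $-ax$. For $d>1$, take products of this domain and measure with a small cube and its uniform measure. The map $G$ then acts separately on the two summands of a potential.
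\end{proof}

\section{Conclusion}
Conjugate moment potentials can encode the equilibria of arbitrary games. Unless PPAD is tractable, no procedure learns them efficiently for all targets, even in dimension six. Shrinking the data restores geometric convergence, but weakens the benefit of a learned noise. Indeed, if $0\in\Omega$ and $D^2<\ln2$, then $\osc w\le D^2$, so $\mu_w$ is within a factor two of uniform. Our lower bound is a worst-case statement with large polynomial exponents. It leaves open dimensions below six, and structured targets such as log-concave measures.

\appendix
\section{Appendix: Proofs}

\subsection{Sketch of Proof for Theorem~\ref{thm:decode}}\label{app:sketch}
The light atom at the origin and the distant sites force any approximate solution to be close to $\|\cdot\|_L/s$, for a polytope $L$ whose vertices point towards sites (Lemma~\ref{lem:cone}). Up to a small error, $L$ is the convex hull of three polygons, one in each plane. The equal masses of the anchors then force each polygon to be a regular $n$-gon with truncated corners (Lemma~\ref{lem:rings}).

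The remaining freedom is the fraction $z_v\in[0,1]$ by which each corner is restored. The cell of a gate is a thin cone around $e_v+e_{v'}+e_{v''}$, so its mass measures $z_v+z_{v'}+z_{v''}$. The site $x_v$ itself points towards $e_v$, so it can move only the corner of $v$. A gate thus reads three variables and writes one, and prescribing its mass enforces \eqref{eq:circuit}.

\subsection{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}
Ignore the colors at first. A variable that is not a gate supplies the constant $0$. With a bounded number of gates we can therefore compute $1-z$, $U(z)=\min(2z,1)$ and $U'(z)=(2z-1)_+$. The function $S=U'\circ U$ equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. The function $S'=U\circ U'$ equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$.

Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and all others as $\bot$. Then $(S(z),S'(z))$ implements \textsf{PURIFY}, and $S((1-z-z')_+)$ implements \textsf{NOR}. Each gadget has error $O(\eta)$, so a small constant $\eta_0$ suffices.

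Now give color $1$ to all variables introduced so far. Route each input of each gate through two new negation gates, with colors $(2,3)$ for the first input and $(3,2)$ for the second. Give each negation its own new zero variable, of the missing color. The resulting triples contain all three colors and are distinct. Finally, pad each color to $n$ variables. \qed

\subsection{Every Approximate Solution is Conical}\label{app:cone}
We first bound the masses of the gates. Let $\xi_v=(e_v+e_{v'}+e_{v''})/\cos\ell$, so that $\ip a{\xi_v}=1$ and $\ip{x_v-a}{\xi_v}=\omega$ for $a\in F_v$. For $y\in N_v$ and $t=\max_{a\in F_v}\ip ay$, we have $\sum_a\lambda_a(t-\ip ay)\le\omega t$. Thus $0\le t-\ip ay\le\omega t/\kappa$ for all $a\in F_v$. The matrix with rows $a\in F_v$ has an inverse of norm $O(1/\ell)$, so
\begin{equation}\label{eq:needle}
|y-t\xi_v|\le C\ell^4t .
\end{equation}
Conversely, $N_v\supset\xi_v+B(\omega/2)$. Therefore
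\begin{equation}\label{eq:q}
c\,\ell^{75}\le q_v\le C\ell^{20},
\end{equation}
and every anchor has mass $\frac1{6n}+O(\ell^{20})$.

\begin{lemma}\label{lem:cone}
Let $w$ be as in Theorem~\ref{thm:decode}, with $\min w=0$. There are numbers $\tau_i\ge c$, one for each site, such that $L=\conv\{x_i/\tau_i\}$ satisfies
\[
B(c)\subset L\subset B(C),\qquad \big|s\,w-\|\cdot\|_L\big|\le\kappa\ \text{ on }B(2).
\]
Moreover, let $\nu$ be the probability measure proportional to $e^{-\|\cdot\|_L}$, and let $\Lag_i$ be the cells of the sites $x_i$ with prices $b_i=\tau_i/s^2$. Then $\nu(\Lag_i)=p_i+O(s^{-12})$.
\end{lemma}

\begin{proof}
In this proof, $\delta$ denotes any quantity of absolute value at most $CM^C\eps_0^c$. It is smaller than any prescribed power of $1/M$ when $A$ is large. Put $u=w^*$, $\mu=\mu_w$, $Z=\int e^{-w}$ and $\sigma=\max\{|y|:w(y)\le1\}$.

\paragraph{General bounds.} For all $y$ and all $t>0$,
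\begin{equation}\label{eq:lc}
|y|\le\sigma(1+2w(y)),\qquad Z\le C\sigma^6,\qquad \mu(w>t)\le64e^{-t/2},\qquad \mu(B(t\sigma))\le Ct .
\end{equation}
The first bound is convexity along the segment from a minimizer $\bar y$ to $y$, and it implies the second. The third follows from $w(\frac{y+\bar y}2)\le\frac12w(y)$, which gives $\int e^{-w/2}\le64Z$. For the fourth, pick $y'$ with $|y'|=\sigma$ and $w(y')\le1$. The sets $(1-\lambda)B(t\sigma)+\lambda y'$, for $\lambda\in3t\mathbb Z\cap[0,\frac12]$, are disjoint, and each has mass at least $c\,\mu(B(t\sigma))$.

Since $w\ge0$, we also have, wherever $u$ is differentiable,
\begin{equation}\label{eq:fenchel}
\ip{\nabla u(y)}y\ge u(y)\ge|y|^2-w(y).
\end{equation}

\paragraph{$u$ is almost piecewise affine.} Let $X_0=0$ and $X_i=Mx_i$, and define
\[
S_i=\{y:\ |\nabla u(y)-X_i|\le\eps_0,\ w(y)\le M\}.
\]
These sets are disjoint. They lie in $B(2M)$ by \eqref{eq:fenchel}, and $\mu(S_i)=p_i+\delta$ by the hypothesis and \eqref{eq:lc}. In particular $\sigma\le CM$, by the last bound in \eqref{eq:lc}.

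Choose $y_i\in S_i$ and set $\psi_i=w(\nabla u(y_i))=\ip{\nabla u(y_i)}{y_i}-u(y_i)$, which lies in $[0,CM^2]$. Let $\phi(y)=\max_i\ip{X_i}y-\psi_i$, with $i=0$ included. Fenchel's inequality and the bound $u(y)\le u(y_i)+\ip{\nabla u(y)}{y-y_i}$ give
\begin{equation}\label{eq:affine}
u\ge\phi-\delta\ \text{ on }B(2M),\qquad u\le\ip{X_i}\cdot-\psi_i+\delta\ \text{ on }S_i .
\end{equation}
The convex hull of the points $\nabla u(y_i)$ contains $B(M/2)$, so $0\le w\le CM^2$ there. Thus $w$ is $CM$-Lipschitz on $B(M/3)$, and every convex combination $\sum_it_iX_i\in B(M/4)$ satisfies
\begin{equation}\label{eq:upper}
w\Big(\sum_it_iX_i\Big)\le\sum_it_i\psi_i+\delta .
\end{equation}
Contracting $B(1)$ towards $\bar y$ by the factor $M^{-2}$ shows that $Z\ge M^{-C}$, so $\mu$ has density at most $M^C$. Let $\Gamma_i$ be the cells of $\phi$. By \eqref{eq:affine}, $S_i\setminus\Gamma_i$ is covered by $O(n)$ slabs of width $\delta$. Hence $\mu(\Gamma_i)\ge p_i-\delta$ for all $i$, and therefore $\mu(\Gamma_i)=p_i+\delta$.

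\paragraph{$u$ is determined near the origin.} By \eqref{eq:lc}, $S_0$ contains a point where $w\le24\ln s+C$. At this point, \eqref{eq:fenchel} and \eqref{eq:affine} bound $\psi_0$ from above. The first bound in \eqref{eq:lc} bounds the other prices from below. We get
\begin{equation}\label{eq:prices}
\psi_0\le24\ln s+C,\qquad \psi_i\ge\frac M{4\sigma}-\frac12\quad(i\ne0).
\end{equation}
Fix constants $C_0,c_0$ such that $\{y:w(y)\le C_0,\ |y|\ge c_0\sigma\}$ has mass at least $0.99$. Call an anchor $a$ \emph{typical} if $S_a$ meets this set, and call a point of the intersection a \emph{witness}. In each plane, the anchors in an arc of angle $\pi/3$ carry mass about $1/18$, so every such arc contains a typical anchor.

At a witness, \eqref{eq:lc}--\eqref{eq:affine} give $\psi_a\le CM\sigma+C$. With \eqref{eq:prices}, this forces $\sigma\ge c$. The convex hull of the typical anchors contains $B(1/4)$, so \eqref{eq:upper} yields
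\begin{equation}\label{eq:slope}
w(x)\le\psi_0+C\sigma|x|+\delta\qquad(|x|\le M/4).
\end{equation}
Hence $\mu$ has density at least $M^{-C}$ on $B(2\sigma^{-1}\ln n)$. The complement of $\bigcup_iS_i$ has mass $\delta$, so every point of $B(\sigma^{-1}\ln n)$ is a convex combination of points of $\bigcup_iS_i$ within distance $\delta$ of it. Since $u$ is convex and $\phi$ is $M$-Lipschitz, \eqref{eq:affine} gives
\begin{equation}\label{eq:pinned}
|u-\phi|\le\delta\quad\text{on }B(\sigma^{-1}\ln n).
\end{equation}
As $u(0)=0$, it follows that $\min_i\psi_i\le\delta$. By \eqref{eq:prices},
\begin{equation}\label{eq:ifsmall}
\sigma\le M/4\quad\Longrightarrow\quad \psi_i\ge M/(8\sigma)\ \text{ for }i\ne0,\quad\text{and}\quad\psi_0\le\delta .
\end{equation}
In that case $\Gamma_0\supset B(1/(10\sigma))$, and \eqref{eq:slope} gives $s^{-12}+\delta\ge c\sigma^{-12}$. In all cases, therefore, $\sigma\ge cs$.

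\paragraph{The cheap sites surround the origin.} Let $T$ be a large constant, and set
\[
J=\{i\ne0:\psi_i\le TM/\sigma\},\qquad h_J(y)=\max\big(0,\ \max_{i\in J}\ip{x_i}y\big).
\]
The constants in this paragraph do not depend on $T$. For a unit vector $e$, take $t^{-1}=4\sigma\max(h_J(e),1/T)$. By \eqref{eq:prices} and the definition of $J$, we have $\phi(te)\le\frac12$, so $u(te)\le1$ by \eqref{eq:pinned}. Fenchel's inequality then gives
\begin{equation}\label{eq:key}
\ip ey\le C\sigma\max\big(h_J(e),1/T\big)\qquad\text{whenever }w(y)\le C_0 .
\end{equation}
Let $y$ be a witness for a typical anchor $a$. Taking $e=y/|y|$ shows that $h_J(y)\ge c\sigma$ if $T$ is large. By \eqref{eq:affine}, $M\ip ay\ge\phi(y)-\delta\ge Mh_J(y)-TM/\sigma-\delta$. Since $\sigma\ge cs$,
\begin{equation}\label{eq:witness}
\ip ay\ge0.9\,h_J(y)\ge c\sigma .
\end{equation}

We claim that $h_J(e)\ge c$ for every unit vector $e\in E_r$. Choose a typical anchor $a$ within angle $\pi/6$ of $e$, with witness $y$. By \eqref{eq:key} and \eqref{eq:witness}, $h_J(a)\ge c$. A site attaining this value has color $r$, so it lies within $O(\ell)$ of a unit vector $f\in E_r$ with $\ip fa\ge c$. If $\ip fe\ge\min(\frac12,\ip fa)$, the claim holds. Otherwise the angle between $e$ and $f$ is in $[\pi/3,2\pi/3]$, and $a$ lies between them. Then $a=t_1e+t_2f$ with $0\le t_1\le2$ and $0\le t_2\le0.6$, and \eqref{eq:witness} gives
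\[
0.9\,h_J(y)\le t_1\ip ey+0.6\,h_J(y)+O(\ell\sigma).
\]
Thus $\ip ey\ge c\sigma$, and \eqref{eq:key} proves the claim. Each site is within $O(\kappa)$ of its own plane, so $\conv\{x_i:i\in J\}\supset B(c)$. We now fix $T$.

\paragraph{Identifying the cone.} It follows that $\Gamma_0\subset B(C/\sigma)$. By \eqref{eq:upper}, also $w\le\psi_0+C$ on $B(c\sigma)$, so $Z\ge ce^{-\psi_0}\sigma^6$. Consequently
\[
s^{-12}\le Ce^{\psi_0}\sigma^{-12}.
\]
With \eqref{eq:prices}, this gives $\sigma\le Cs^3\le M/4$. So \eqref{eq:ifsmall} applies, and the same inequality improves to $\sigma\le Cs$.

Set $\tau_i=s\psi_i/M$. Then $\tau_i\ge c$ for all sites and $\tau_i\le C$ on $J$, so $B(c)\subset L\subset B(C)$. We have $\phi\le0$ on the scaled polar body $L^\circ/s$, hence $u\le\delta$ there by \eqref{eq:pinned}. Thus $w\ge\|\cdot\|_L/s-\delta$ everywhere. Conversely, write $x=\sum_i\beta_ix_i/\tau_i$ with $\beta_i\ge0$ and $\sum_i\beta_i=\|x\|_L$. Applying \eqref{eq:upper} with $t_i=\beta_i/(M\tau_i)$, and the remaining weight on $X_0$, gives $w\le\|\cdot\|_L/s+\delta$ on $B(cM)$.

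Since $M/s=s^3$, the image of $\mu$ under $y\mapsto y/s$ is within $\delta$ of $\nu$ in total variation. Finally, $\ip{X_i}{sy}-\psi_i=Ms(\ip{x_i}y-b_i)$, and deleting the index $0$ changes each cell mass by at most $s^{-12}+\delta$.
\end{proof}

\subsection{The Anchors are Rigid}\label{app:rings}
Call a site \emph{active} if $\tau_i\le C_1$, where the constant $C_1$ is so large that all other points $x_i/\tau_i$ are interior to $L$. Active sites have prices $O(s^{-2})=O(\ell^{20})$. Put $\bar x_i=x_i$ for anchors and $\bar x_v=e_v\cos\ell$ for gates, so that $|x_i-\bar x_i|\le C\kappa$. Define polygons and a gauge by
\[
L_r=\conv\{\bar x_i/\tau_i:\ i\text{ active, of color }r\}\subset E_r,\qquad \|y\|=\sum_{r=1}^3\|y_r\|_{L_r}.
\]
This is the gauge of $\conv(L_1\cup L_2\cup L_3)$, so $\|y\|_L=(1+O(\kappa))\|y\|$. The probability measure $\bar\nu\propto e^{-\|\cdot\|}$ is a product $\nu_1\otimes\nu_2\otimes\nu_3$, and is within $O(\kappa)$ of $\nu$ in total variation. We will often use that \emph{on $E_r$, the gauge is linear between the directions of consecutive active sites}.

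\begin{lemma}\label{lem:rings}
There is $\alpha\in[c,C]$ such that every anchor $a$ satisfies $\|a\|=\alpha+O_n(\ell^2)$ and $b_a=O(\kappa)$. Moreover, $\vol L=(1+O_n(\ell^2))\,\alpha^{-6}\vol P$.
\end{lemma}

\begin{proof}
Call the anchor $a_v^\pm$ \emph{free} if it is active, or if $v$ is a gate whose site is active.

\paragraph{Free anchors have price $O(\kappa)$.} Only the case of an active gate $v$ needs proof. On $B(2)$ we have $\ip{x_v}y-b_v\ge\frac12\ip{a_v^++a_v^-}y-C_2\kappa$ for a constant $C_2$. Suppose that $a_v^+$ has a price above $3C_2\kappa$. Then $\Lag_v$ contains
\[
\big\{y:\ |y-e_v|\le cn^{-2},\ \ C_2\kappa\le\tfrac12\ip{a_v^+-a_v^-}y\le2C_2\kappa\big\}.
\]
Indeed, on this set the gate beats its own two anchors, and all other sites lose by a margin $cn^{-2}$. The set has $\nu$-mass at least $cn^{-10}\ell^9$, which contradicts \eqref{eq:q}. The same argument applies to $a_v^-$.

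We now delete the gates, set the prices of the free anchors to zero, and replace $\nu$ by $\bar\nu$. The walls between anchor cells move by $O(\kappa/\ell)$, and $\bar\nu$ has density at most $Ce^{-c|y|}$. In this \emph{reduced diagram}, every anchor therefore has a cell of mass $p+O_n(\ell^9)$, where $p=1/(6n)$.

\paragraph{Two comparison rules.} Consider any diagram of unit vectors in the three planes, with nonnegative prices, and fix a color $r$. For $y\in E_r$, let $h(y)=\max_a\ip ay$ over the vectors of this color, and let $V_a=\{y\in E_r:\ip ay=h(y)\}$. Let $\Lambda(t)$ be the $\bar\nu$-probability that all affine functions of the other two colors are at most $t$. The function $\Lambda$ is nondecreasing, and $\Lambda(1)\ge c$. Define $m(dy)=\Lambda(h(y))\,\nu_r(dy)$. The independence of the three components gives:
\begin{itemize}
\item[(C1)] If $a$ has price zero, then $m(V_a)$ is at most the mass of its cell.
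\item[(C2)] If $I$ consists of the vectors strictly between two vectors of price zero, then $\sum_{a\in I}m(V_a)$ is at least the total mass of their cells.
\end{itemize}
For (C1), $a$ wins within its color on all of $V_a$, with value $h$. For (C2), outside $\bigcup_IV_a$ one of the two end vectors beats every member of $I$, and inside it the winning value is at most $h$.

\paragraph{Each polygon is nearly regular.} Fix $r$ and write $e_j=e_r(j\theta)$. Call $j$ free if one of its anchors is free. We show that all $j$ are free and that the numbers $\|e_j\|$ agree up to $O_n(\ell)$.

Merge the two anchors of each variable $v$ into the vector $e_v$, with the smaller of their prices. Each cell then has mass $2p+O_n(\ell)$. Also rotate each vertex of $L_r$ onto the nearest direction $e_j$. This changes the gauge by a factor $1+O(\ell)$, and gives a polygon $L'$ whose vertices lie in free directions.

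Parametrize the regular polygon $\{h=1\}$ at constant speed by $y(t)$, with $y(j)=e_j$, and put $g(t)=\|y(t)\|_{L'}$. Up to $O(\ell)$, the sector over an interval has $m$-mass $\int\Psi(g(t))\,dt$, where
\[
\Psi(g)=c_n\int_0^\infty\Lambda(t)\,e^{-gt}\,t\,dt,\qquad c/n\le c_n\le C/n .
\]
Let $\Theta(g_1,g_2)$ be the mean of $\Psi$ between $g_1$ and $g_2$. On the bounded range that occurs here, $\Psi$ and $\Theta$ decrease in each argument at rate at least $c/n$. Let $\eta=O_n(\ell)$ bound all the mass errors above. We may assume $\eta\le n^{-5}$.

The function $g$ is affine between consecutive points of $\frac12\mathbb Z$. It is concave between consecutive free indices $j<k$, because the gauge is linear there and, at each corner, $y'$ jumps by a negative multiple of $y$. Put $\chi_1=\cos^{-2}(\theta/2)$ and $\chi_2=1/\cos\theta$, so that $\chi_1-1$ and $\chi_2-\chi_1$ are at least $cn^{-2}$. Call such a pair $j<k$ a \emph{gap} if $k\ge j+2$. Linearity gives
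\[
g(i+\tfrac12)=\chi_1\frac{g(i)+g(i+1)}2\ \text{ for all integers }i,\qquad
g\Big(\frac{j+k}2\Big)\ge\chi_2\frac{g(j)+g(k)}2\ \text{ for gaps}.
\]
Let $g_-$ and $g_+$ be the minimum and maximum of $g$ over the free indices. By concavity, $g\ge g_-$ everywhere. On a gap, $g$ lies above the symmetric tent with end values $g_-$ and apex $\chi_2(g(j)+g(k))/2$. Removing the two end half-intervals lowers the mean of $\Psi$ along this tent, so (C2) yields
\begin{equation}\label{eq:gap}
2p-\eta\le\Theta\Big(g_-,\ \chi_2\frac{g(j)+g(k)}2\Big)\qquad\text{for every gap}.
\end{equation}

Take a free $j$ with $g(j)=g_-$. By (C1), after a reflection if needed, $\Theta(g_-,g(j+\frac12))\le2p+\eta$. Suppose that a gap $j<k$ starts here. By linearity, symmetry and $g(k)\ge g(j)$, we have $g(k-\frac12)\ge g(j+\frac12)$. So $g\ge g(j+\frac12)$ on $[j+\frac12,k-\frac12]$, and (C2) gives $\Psi(g(j+\frac12))\ge2p-\eta$. But $g(j+\frac12)\ge\chi_1g_-$, so $\Theta(g_-,g(j+\frac12))$ exceeds $\Psi(g(j+\frac12))$ by at least $cn^{-3}$. This is a contradiction. Hence $j+1$ is free, and
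\begin{equation}\label{eq:min}
\Theta(g_-,\gamma)\le2p+\eta,\qquad\text{where }\gamma=\chi_1(g_-+g_+)/2 .
\end{equation}

Next take a free $k$ with $g(k)=g_+$. It cannot be an end of a gap, since \eqref{eq:gap} would give $2p-\eta\le\Theta(g_-,\gamma)-cn^{-3}$, against \eqref{eq:min}. Thus $k\pm1$ are free. As $g(k\pm\frac12)\ge\gamma$, rule (C2) with $I=\{e_k\}$ gives $\Theta(g_+,\gamma)\ge2p-\eta$. Comparing with \eqref{eq:min}, we get $g_+-g_-\le Cn\eta$. Now $\chi_2g_-\ge\gamma+cn^{-2}$, so \eqref{eq:gap} and \eqref{eq:min} exclude every gap.

\paragraph{Improving the error to $O_n(\ell^2)$.} Return to the reduced diagram and its measure $m$. An anchor $a$ has two neighbors: its \emph{twin} $\hat a$, at angle $2\ell$, and its \emph{mate} $a'$, at angle $\theta-2\ell$. If $a$ is not free, then $\hat a$ is free by the last paragraph, and the gauge is linear between $\hat a$ and $a'$. Since $a\sin\theta=\hat a\sin(\theta-2\ell)+a'\sin2\ell$ and $\|a'\|=\|\hat a\|+O_n(\ell)$,
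\begin{equation}\label{eq:notfree}
a\text{ not free}\quad\Longrightarrow\quad\|a\|=(1+2\zeta)\|\hat a\|+O_n(\ell^2)\ge\|\hat a\|+c\zeta .
\end{equation}

The cone $V_a$ consists of a sector between $a$ and $a+a'$, on which the gauge is linear, and a sector of angle $\ell$. Replacing the gauge by $\|a\|\,|y|$ on the latter changes the mass by $O(\ell^2)$. By symmetry, one function $\Phi$ therefore satisfies
\[
m(V_a)=\Phi(\|a\|,\|a'\|)+O(\ell^2)\qquad\text{for all anchors of color }r .
\]
This function decreases in each argument. Points of the first sector give more weight to $a$ than to $a'$, so $\Phi(t,t')-\Phi(t',t)\ge c(t'-t)/n$ for $c\le t\le t'\le C$.

Let $\alpha_r$ and $\beta_r$ be the minimum and maximum of $\|a\|$ over the anchors of color $r$. A minimizer is free by \eqref{eq:notfree}, so (C1) gives $\Phi(\alpha_r,\beta_r)\le p+O_n(\ell^2)$. Let $a$ be a maximizer. Its twin is free, again by \eqref{eq:notfree}. If $a'$ is free, (C2) with $I=\{a\}$ gives
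\[
\Phi(\beta_r,\alpha_r)\ge p-O_n(\ell^2).
\]
Otherwise the twin of $a'$ is free. Then (C2) with $I=\{a,a'\}$ gives $\Phi(\beta_r,\alpha_r)+\Phi(\alpha_r,\beta_r)\ge2p-O_n(\ell^2)$, and the same inequality follows. Hence $\beta_r-\alpha_r=O_n(\ell^2)$. By \eqref{eq:notfree}, all anchors are free, so their original prices are $O(\kappa)$.

\paragraph{The three polygons have the same size.} Let $Q$ be the polygon of the anchors in one plane. The gauge of $L_r$ equals $\alpha_r\|\cdot\|_Q$ up to a factor $1+O_n(\ell^2)$, except on $n$ sectors of angle $2\ell$, where the factor is $1+O(\ell)$. So $L_r$ has area $(1+O_n(\ell^2))\alpha_r^{-2}\operatorname{area}(Q)$. For the same reason, $\bar\nu$ is within $O_n(\ell^2)$ in total variation of the law of $(Y_r/\alpha_r)_r$, where the $Y_r$ are independent with density proportional to $e^{-\|\cdot\|_Q}$.

All prices in the reduced diagram are now zero. With $H_r=h(Y_r)$, each $H_r/\alpha_r$ is thus the largest of the three with probability $\frac13+O_n(\ell^2)$. Say $\alpha_1\le\alpha_2\le\alpha_3=(1+t)\alpha_1$. Color $1$ wins on the event $\{H_1\ge\max(H_2,H_3)\}$, of probability $\frac13$. It also wins on the disjoint event $\{H_2\le H_1<H_3\le(1+t)H_1\}$. This has probability at least $c\min(t,1)$, because the density of $H_r$ is at least $c$ on $[1,4]$. Hence $t=O_n(\ell^2)$.

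Take $\alpha=\alpha_1$. The volume of the convex hull of the three polygons is a fixed multiple of the product of their areas, which gives the formula for $\vol L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decode}}\label{app:gates}
Define $z_v$ by $\|e_v\|=\alpha(1-\zeta z_v)$. The gauge is Lipschitz, so $\zeta z_v=O(\ell)$. By Lemmas~\ref{lem:cone} and~\ref{lem:rings}, $z_v$ differs from \eqref{eq:decode} by $O_n(\ell)$.

\paragraph{The range of a variable.} We have the following three facts.
\begin{itemize}
\item[(i)] Always $z_v\ge-O_n(\ell)$, by convexity and $2e_v\cos\ell=a_v^++a_v^-$.
\item[(ii)] If $v$ is not an active gate, then $z_v=O_n(\ell)$, since the gauge is linear between $a_v^-$ and $a_v^+$.
\item[(iii)] If one of $a_v^\pm$ is inactive, then $z_v=1+O_n(\ell)$. Indeed, the gauge is then linear from $e_v$ to the mate of that anchor, so
\[
\|e_v\|=\alpha\,\frac{\cos(\theta/2)}{\cos(\theta/2-\ell)}+O_n(\ell^2)=\alpha(1-\zeta)+O_n(\ell^2).
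\]
\end{itemize}
Fact (ii) settles the variables that are not gates. Fix a gate $v$ and put $\Sigma=z_v+z_{v'}+z_{v''}$.

\paragraph{The mass of $N_v$.} By \eqref{eq:needle}, on $N_v$ we have $\|y\|_L=\alpha\big(1-\zeta\Sigma/3+O(\ell^2)\big)\|y\|_P$. Since $N_v$ is a cone in $\R^6$, Lemma~\ref{lem:rings} gives
\begin{equation}\label{eq:read}
\nu(N_v)=\frac{\vol(L\cap N_v)}{\vol L}=q_v\big(1+2\zeta\Sigma+O_n(\ell^2)\big).
\end{equation}
On the other hand, Lemma~\ref{lem:cone}, \eqref{eq:q} and $s^{-12}=\ell^{120}$ give
\begin{equation}\label{eq:prescribed}
\nu(\Lag_v)=q_v\big(1+2\zeta+O(\ell^2)\big).
\end{equation}
The log-density of $\nu$ is $C$-Lipschitz, so a translation by $O(\ell^5)$ changes any mass by a factor $1+O(\ell^5)$.

\paragraph{If $v$ is active, then $\Sigma\le1+O_n(\ell)$.} Let $y\in N_v$ and $t=\max_{a\in F_v}\ip ay$. By \eqref{eq:needle}, every anchor outside $F_v$ has inner product at most $(1-cn^{-2})t$ with $y$. The triples are distinct, so every other gate puts weight at least $\kappa$ on such an anchor. Its inner product with $y$ is therefore at most $(1+\omega)(1-c\kappa n^{-2})t\le t$.

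If moreover $y\in N_v+(b_v/\omega)\xi_v$, which is a subset of $N_v$, then $\ip{x_v}y-b_v\ge t$. All prices are nonnegative, so $y\in\Lag_v$. Thus $\Lag_v$ contains a translate of $N_v$ by $O(b_v/\omega)=O(\ell^5)$. Comparing \eqref{eq:read} with \eqref{eq:prescribed} proves the claim.

\paragraph{Always $\Sigma\ge1-O_n(\ell)$.} If one of $a_v^\pm$ is inactive, this follows from (i) and (iii). Otherwise both have price $O(\ell^{20})$. The other four anchors of $F_v$ have price $O(\kappa)$ and weight $\kappa$, so $\sum_{a\in F_v}\lambda_ab_a=O(\ell^{20})$.

Let $y_*$ solve $\ip a{y_*}=b_a$ for $a\in F_v$, so that $|y_*|=O(\kappa/\ell)$. For $y\in\Lag_v$ and $a\in F_v$ we have $\ip{x_v-a}y\ge-b_a$, and hence
\[
\ip{x_v-a}{y-y_*}\ge-(1+\omega)\sum_{\tilde a\in F_v}\lambda_{\tilde a}b_{\tilde a}\ge-C\ell^{20}.
\]
Thus $y-y_*+C\ell^5\xi_v\in N_v$. So $\Lag_v$ is contained in a translate of $N_v$ by $O(\ell^5)$, and \eqref{eq:read} and \eqref{eq:prescribed} prove the claim.

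\paragraph{The gate equation.} By (i) and the last claim, $z_v\ge(1-z_{v'}-z_{v''})_+-O_n(\ell)$. The reverse inequality, up to $O_n(\ell)$, follows from (ii) if $v$ is inactive and from the bound $\Sigma\le1+O_n(\ell)$ if $v$ is active. In particular, all $z_v$ lie within $O_n(\ell)$ of $[0,1]$, and clipping preserves \eqref{eq:circuit} with $\eta=O_n(\ell)$. \qed

\subsection{Membership in PPAD and Proof of Proposition~\ref{prop:classical}}\label{app:upper}
Here $d$ is fixed and $\Omega=[-R,R]^d$. Round the input to a grid of mesh $\eps/(2d)$, which moves it by at most $\eps/2$ in $W_1$. This gives $\rho=\sum_{i=1}^Np_i\delta_{x_i}$ with points at least $\eps/(2d)$ apart. It suffices to match every weight $p_i$ to inverse-polynomial accuracy.

\paragraph{The conjugate problem.} Let $w_\psi=(\phi_\psi)^\Omega$, whose values are given by linear programs. By \eqref{eq:restrict},
\[
\rho_{w_\psi}=\sum_im_i(\psi)\,\delta_{x_i},\qquad m_i(\psi)=\mu_{w_\psi}(\Lag_i(\psi)).
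\]
The function $w_\psi$ is $R\sqrt d$-Lipschitz on $\Omega$, so the density of $\mu_{w_\psi}$ is polynomially bounded. Changing $\psi$ by $t$ in the sup norm changes $w_\psi$ by at most $t$ and moves each wall by at most $4dt/\eps$. Hence $m$ has a polynomial Lipschitz constant. Riemann sums compute it within $\eta$ in time polynomial in the input length and $1/\eta$.

Let $K=2dR^2+3$, and let $F(\psi)$ be the projection of $\psi+m(\psi)-p$ onto $[0,K]^N$. Evaluate $F$ approximately at the vertices of a fine grid and interpolate on its standard triangulation. The result is uniformly close to $F$, polynomially Lipschitz, and computable at any given point in polynomial time. So finding $\psi$ with $|F(\psi)-\psi|_\infty\le\eta$, for inverse-polynomial $\eta<1$, reduces to a problem in PPAD.

At such a point, $\psi_i>\eta$ implies $m_i\ge p_i-\eta$, and $\psi_i<K-\eta$ implies $m_i\le p_i+\eta$. If all $\psi_i>\eta$, the first bound holds for all $i$. Otherwise every index with $\psi_i\ge K-\eta$ has an empty cell in $\Omega$, so the second bound holds for all $i$. Both $m$ and $p$ sum to one, so in either case $|m-p|_1\le2N\eta$. This completes the proof of Theorem~\ref{thm:main}.

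\paragraph{The classical problem.} Let $u_\psi$ equal $\phi_\psi$ on $\Omega$ and $+\infty$ outside. We use the energy of \citet{cek}, restricted to a compact set as in \citet{bonnet}:
\[
\mathcal E(\psi)=\sum_ip_i\psi_i-\ln\int_\Omega e^{-\phi_\psi},\qquad \partial_i\mathcal E=p_i-\mu_{u_\psi}(\Lag_i(\psi)).
\]
As above, $\nabla\mathcal E$ has a polynomial Lipschitz constant and can be approximated in polynomial time. The bound $\phi_\psi(y)\ge\sum_ip_i(\ip{x_i}y-\psi_i)$ gives $\mathcal E(0)-\inf\mathcal E\le2dR^2$. Gradient descent therefore reaches $|\nabla\mathcal E|\le\eta$ in polynomially many steps. At that point $\nabla u_\psi\,\sharp\,\mu_{u_\psi}$ matches every weight within $\eta$. \qed

\end{document}
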